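\documentclass[conference]{IEEEtran}
\usepackage{amsmath, amsthm, amssymb, mathtools, hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\pid}{\pi^{\textnormal{id}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\defeq}{\coloneqq}
\newcommand{\myqed}{\hfill $\blacktriangle$}

\begin{document}

\title{Reconstruction from Multiple Errors in the Duplication-Loss Model of Genome Rearrangement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two distinct permutations of length $n$ are known to share at most $2^{n-1}$
descendants under one tandem-duplication-random-loss (TDRL) operation.
This paper determines the corresponding maximum for every length $n$ and every
number $t$ of operations.
The extremal pairs are characterized for $n\geq 2^t+2$, and pairwise majority
voting is shown to reconstruct a permutation as soon as the number of distinct
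reads exceeds this maximum.
The largest intersection of $L$ balls, which governs list reconstruction, is
found asymptotically for all fixed $t$ and $L$, and exactly when $L$ is a power
of two and $n$ is above an explicit bound.
For mirror TDRL operations, the largest intersection of two balls is found for
all $n\geq3$ and $t$, once centers that differ only in the order of their last
two symbols are identified.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

In the tandem-duplication-random-loss (TDRL) model, a sequence of distinct genes
is written out twice and then loses one copy of each gene \cite{chaudhuri}.
If such rearrangements corrupt stored data, it is natural to ask how many
different corrupted versions are needed to identify the original.
This is an instance of Levenshtein's reconstruction problem \cite{levenshtein},
which has been applied to duplication noise in DNA-based storage
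\cite{yehezkeally}.
The answer is one more than the largest intersection of two error balls.

Kova\v{c}evi\'{c}, Brdar, and Crnojevi\'{c} \cite{kbc} proved that this largest
intersection is $2^{n-1}$ for permutations of length $n$ and a single TDRL
operation.
We solve the problem for any number $t$ of operations: with $q=2^t$, the largest
intersection is
\[
  \sum_{j=0}^{q-1}(-1)^j\binom{n}{j}(q-j)^{n-1}(q-j-1)
\]
for all $n\geq2$ (Theorem~\ref{thm:N}).
We also identify the pairs that attain it when $n\geq q+2$
(Theorem~\ref{thm:pairs}) and give a decoder that works at the optimal threshold
(Theorem~\ref{thm:majority}).
We then pass from two balls to $L$ balls.
For fixed $t$ and $L$ their largest intersection is asymptotic to
$q^n(1-1/q)^{\lceil\log_2L\rceil}$, and we obtain its exact value when $L=2^r$ and
$n\geq2q(2r+3)(t+r+2)$ (Theorem~\ref{thm:list}).
For mirror TDRL operations, it was shown in \cite{kbc} that the order of the last
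two symbols cannot be recovered.
We find the exact threshold for recovering everything else, again for every $t$
(Theorem~\ref{thm:mirror}).
Throughout, the whole sequence may be duplicated; operations of bounded width are
not considered.

The individual balls in these models were described in
\cite{chaudhuri, bouvel+rossin, bouvel+pergola, baril+vernay}, but we know of no
earlier result on their intersections beyond the case of two balls of radius one.
Reconstruction of permutations under other kinds of errors is studied in, e.g.,
\cite{kls, wang, abdollahi}, and list reconstruction for other channels in
\cite{yaakobi+bruck, junnila}.

\subsection*{Notation and Terminology}

A \emph{sequence} is an ordering of a finite set of symbols.
We write $\Pi(n)$ for the set of orderings of $[n]=\{1,\ldots,n\}$, $\pid$ for
$(1,\ldots,n)$, and $\pi|_U$ for what remains of $\pi$ when the symbols outside
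$U$ are erased.
A \emph{descent of $\rho$ relative to $\pi$} is a pair of consecutive entries
$\rho_i,\rho_{i+1}$ that appear in the opposite order in $\pi$.
Let $w(\pi,\rho)$ be one plus the number of such descents, and put
\[
  B_q(\pi)\defeq\{\rho: w(\pi,\rho)\leq q\},\quad
  I_q(\F)\defeq\Big|\bigcap_{\pi\in\F}B_q(\pi)\Big|
\]
for $\F\subseteq\Pi(n)$.
The graph $G(\F)$ has the symbols as vertices, two of them being joined if they
appear in different orders in two members of $\F$.
The Eulerian number
\begin{equation}
\label{eq:euler}
  A(m,d)=\sum_{j=0}^{d}(-1)^j\binom{m+1}{j}(d+1-j)^m
\end{equation}
counts the elements of $\Pi(m)$ with $d$ descents relative to $\pid$
\cite{petersen}.

\section{TDRL Permutations}

A TDRL operation splits a sequence into two complementary subsequences, either of
which may be empty, and writes one after the other.
Repeated operations are conveniently described by \emph{labelings}
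$u:[n]\to[q]$.
Let $\pi^u$ be the sequence that lists the symbols with label $1$, then those
with label $2$, and so on, each group in the order inherited from $\pi$.
The following description of the balls is known \cite{chaudhuri}; its counterpart
for card shuffling appears in \cite{bayer+diaconis}.

\begin{lemma}
\label{lem:ball}
$B_q(\pi)=\{\pi^u: u\in[q]^n\}$, and a sequence $\rho$ with $w(\pi,\rho)=q$ arises
from exactly one labeling.
The set of sequences obtainable from $\pi$ by $t$ TDRL operations is
$B_{2^t}(\pi)$.
\end{lemma}
\begin{IEEEproof}
Writing $\rho=\pi^u$ amounts to dividing $\rho$ into $q$ possibly empty segments,
with a division at every descent.
This gives the first two claims.
A TDRL operation turns $\pi^u$ into $\pi^{u'}$, where $u'=u$ on the first
subsequence and $u'=u+q$ on the second.
Every $u'\in[2q]^n$ arises in this way, so the last claim follows by induction.
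\end{IEEEproof}

\subsection{Counting Common Descendants}

We use the circular interpretation of descents (cf.\ \cite{cellini, conger}).
Let $V=\{0,1,\ldots,n\}$, and identify $\pi\in\Pi(n)$ with the clockwise
\emph{arrangement} $(0,\pi_1,\ldots,\pi_n)$ of $V$ on a circle, taken up to
rotation.
\emph{Opening} an arrangement at a symbol $x$ means reading the other symbols
clockwise, starting after $x$.

Let $\rho$ be an arrangement of a set $U\subseteq V$, $|U|\geq2$.
Its \emph{slots} are the $|U|$ pairs $(y,y')$ in which $y'$ is the successor of
$y$.
The slot $(y,y')$ \emph{covers $z$ in $\pi$} if $z$ is interior to the clockwise
arc from $y$ to $y'$ in $\pi$.
Following these arcs in succession gives a closed tour of the circle of $\pi$.
Let $w(\pi,\rho)$ be the number of turns it makes, which depends only on $\rho$
and $\pi|_U$.
Counting the times the tour reaches or passes a given $x\in U$ shows that
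$w(\pi,\rho)-1$ is the number of descents of $\rho$ relative to $\pi|_U$ when both
are opened at $x$.
Thus the two definitions of $w$ agree, and the symbol $0$ has no special role.

\begin{lemma}
\label{lem:insert}
Let $\rho$ be an arrangement of $U$, and let $z\in V\setminus U$.
Exactly $w(\pi,\rho)$ slots of $\rho$ cover $z$ in $\pi$.
Inserting $z$ into one of them leaves $w(\pi,\cdot)$ unchanged, and inserting it
into any other slot increases $w(\pi,\cdot)$ by one.
\end{lemma}
\begin{IEEEproof}
The tour passes $z$ once in each turn, and each arc passes it at most once.
The clockwise route from $y$ to $z$ to $y'$ coincides with the arc from $y$ to
$y'$ if that arc contains $z$, and is one turn longer otherwise.
\end{IEEEproof}
\vspace{1mm}

For $z=\pi_n$ this is the usual proof of the Eulerian recurrence.
We need it for arbitrary $z$, so that it applies to several centers $\pi$ at once.

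\begin{example}
The sequence $4152$ has two descents relative to the natural order.
The slots covering $3$ are $(0,4)$, $(1,5)$, and $(2,0)$, and they give $34152$,
$41352$, and $41523$, with two descents each.
The other two slots give $43152$ and $41532$, with three descents each.
\myqed
\end{example}

Choose $r$ disjoint pairs of adjacent entries in a sequence.
The $2^r$ sequences obtained by swapping any subset of these pairs form an
\emph{$r$-cube}.
With the convention $0^0=1$, define
\begin{equation}
\label{eq:J}
  J_r(n,q)\defeq\sum_{j=0}^{q-1}(-1)^j\binom nj(q-j)^{n-r}(q-j-1)^r .
\end{equation}

\begin{theorem}
\label{thm:cube}
If $\F\subseteq\Pi(n)$ is an $r$-cube, then $I_q(\F)=J_r(n,q)$ for all $q$.
In particular, $|B_q(\pi)|=J_0(n,q)$.
\end{theorem}
\begin{IEEEproof}
We adapt the standard proof of Worpitzky's identity.
Fix $\pi\in\F$.
Call two consecutive entries of $\rho$ a \emph{break} if they form a descent
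relative to $\pi$ or are one of the $r$ chosen pairs.
A descent relative to any member of $\F$ is a break.
Since the pairs can be ordered independently, some member has all breaks as
descents.
Hence $\rho$ has $W(\rho)-1$ breaks, where
$W(\rho)=\max_{\sigma\in\F}w(\sigma,\rho)$.

There are $q^{n-r}(q-1)^r$ labelings $u\in[q]^n$ in which the two symbols of each
pair have different labels.
Paired symbols with equal labels would be consecutive in $\pi^u$.
Therefore such labelings with $\pi^u=\rho$ are exactly the labelings that are
nondecreasing along $\rho$ and increase at each break.
There are $\binom{q-W(\rho)+n}{n}$ of them, and so
\[
  \sum_{q\geq1}q^{n-r}(q-1)^rx^q
  =\frac{\sum_\rho x^{W(\rho)}}{(1-x)^{n+1}}
  =\frac{\sum_{q}I_q(\F)x^q}{(1-x)^n}.
\]
Multiply by $(1-x)^n$ and compare coefficients.
\end{IEEEproof}
\vspace{1mm}

The identity $q\binom{m-1}{j}-(m-q)\binom{m-1}{j-1}=(q-j)\binom mj$ shows that,
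for $m>\max\{2r,1\}$ and $q\geq1$, the function $F=J_r$ satisfies
\begin{equation}
\label{eq:rec}
  F(m,q)=qF(m-1,q)+(m-q)F(m-1,q-1).
\end{equation}
General families satisfy the corresponding inequality, which leads to the next
lemma.
The idea of removing one symbol at a time comes from the proof for $t=1$ in
\cite{kbc}; here the induction runs over all $q$ simultaneously, including those
that are not powers of two.

\begin{lemma}
\label{lem:restrict}
Let $\F\subseteq\Pi(n)$, $x\in U\subseteq V$, and $r\geq1$.
If the arrangements $\pi|_U$, $\pi\in\F$, form an $r$-cube when opened at $x$,
then $I_q(\F)\leq J_r(n,q)$ for all $q$.
\end{lemma}
\begin{IEEEproof}
Take a chain $U=U_k\subset\cdots\subset U_n=V$ with $|U_m|=m+1$.
Put $W(\rho)=\max_{\pi\in\F}w(\pi,\rho)$, and let $C(m,q)$ be the number of
arrangements $\rho$ of $U_m$ with $W(\rho)\leq q$.
An arrangement $\rho$ of $U_{m-1}$ has $m$ extensions to $U_m$.
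By Lemma~\ref{lem:insert}, none of them is counted by $C(m,q)$ if $W(\rho)>q$, and
at most $q$ are counted if $W(\rho)=q$.
Thus
\begin{multline*}
  C(m,q)\leq m\,C(m-1,q-1)\\
  +q\big(C(m-1,q)-C(m-1,q-1)\big).
\end{multline*}
By \eqref{eq:rec}, the difference $D=J_r-C$ satisfies
\begin{equation}
\label{eq:deficit}
  D(m,q)\geq qD(m-1,q)+(m-q)D(m-1,q-1).
\end{equation}
We have $D(k,q)=0$ by Theorem~\ref{thm:cube}.
Also $D(m,q)=0$ when $q=0$ or $q\geq m$, both counts being $0$ in the first case
and $m!$ in the second.
For the remaining $q$ the coefficients in \eqref{eq:deficit} are positive, so
$D\geq0$ by induction on $m$.
\end{IEEEproof}

\subsection{The Reconstruction Problem}
\label{sec:rec}

Let
\[
  N(n,t)\defeq\max_{\substack{\pi,\sigma\in\Pi(n)\\ \pi\neq\sigma}}
  \big|B_{2^t}(\pi)\cap B_{2^t}(\sigma)\big| .
\]
A \emph{read} of $\pi$ is an element of $B_{2^t}(\pi)$.
Any $N(n,t)+1$ distinct reads determine $\pi$, whereas $N(n,t)$ reads may fail to
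do so.

\begin{theorem}
\label{thm:N}
For all $n\geq2$ and $t\geq1$, with $q=2^t$,
\[
  N(n,t)=J_1(n,q)=\sum_{d=0}^{q-1}A(n,d)-A(n-1,q-1).
\]
\end{theorem}
\begin{IEEEproof}
If $\pi\neq\sigma$, some symbols $a,b$ appear in opposite orders in $\pi$ and
$\sigma$.
The restrictions to $\{0,a,b\}$, opened at $0$, form a $1$-cube, so
Lemma~\ref{lem:restrict} gives
\begin{equation}
\label{eq:allq}
  |B_q(\pi)\cap B_q(\sigma)|\leq J_1(n,q)\quad\text{for every }q .
\end{equation}
By Theorem~\ref{thm:cube}, equality holds if $\pi$ and $\sigma$ differ by an
adjacent transposition.
Finally, \eqref{eq:euler} and \eqref{eq:J} give $J_0(n,q)-J_1(n,q)=A(n-1,q-1)$.
\end{IEEEproof}
\vspace{1mm}

A ball therefore contains $N(n,t)+1$ elements if and only if $n>2^t$.
For $n\leq2^t$ every ball is the whole of $\Pi(n)$.

\begin{example}
For $t=1$ we recover the value $2^{n-1}$ of \cite{kbc}.
For two operations,
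\[
  N(n,2)=3\cdot4^{n-1}-2n\,3^{n-1}+\binom n2 2^{n-1}.
\]
At $n=5,6,7$ this equals $118$, $636$, $3426$, and the balls have $119$, $662$,
$3728$ elements.
\myqed
\end{example}

It was observed in \cite{kbc} that, for $t=1$, the maximum is attained both by
adjacent transpositions and by cyclic shifts through one position.
On the circle, such a shift is just a swap of $0$ with a neighbor.
We show next that there are no other extremal pairs.

\begin{theorem}
\label{thm:pairs}
Let $t\geq1$, $q=2^t$, $n\geq q+2$, and $\pi\neq\sigma$.
Then $|B_q(\pi)\cap B_q(\sigma)|=N(n,t)$ if and only if $\pi$ and $\sigma$ differ
by an adjacent transposition or by a cyclic shift through one position.
\end{theorem}
\begin{IEEEproof}
In both cases the two arrangements differ by a swap of neighbors on the circle.
Opened at any third symbol they form a $1$-cube, which proves sufficiency.

For necessity, relabel so that $\pi=\pid$, and consider first $n=4$, $q=2$.
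The ball $B_2(\pid)$ consists of $\pid$, the five sequences
\begin{equation}
\label{eq:five}
  2134,\quad1324,\quad1243,\quad2341,\quad4123
\end{equation}
named in the theorem, the five sequences $2314$, $1342$, $3124$, $1423$, $3412$,
and $2413$.
Put $c(\sigma)=|B_2(\pid)\cap B_2(\sigma)|$.
Then $c(\pid)=12$, and $c=8$ on \eqref{eq:five}.
The next five sequences arise by moving one symbol two places along the circle,
so by rotational symmetry they have the same value of $c$.
The intersections for $2314$ and $2413$ are, respectively,
\begin{align*}
  &\{1234,1423,2134,2314,2341,3124\},\\
  &\{1243,1324,2134,2341,2413,4123\},
\end{align*}
so $c=6$ on the last six sequences.
The other twelve elements of $\Pi(4)$ are the reversals of those listed.
Reversing $\sigma$ replaces $B_2(\sigma)$ by its complement and $c$ by $12-c$.
Hence $c(\sigma)<8$ unless $\sigma=\pid$ or $\sigma$ is in \eqref{eq:five}.

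Now let $n$ be arbitrary.
Suppose that the restriction of $\sigma$ to some four symbols, renumbered
increasingly, is neither $1234$ nor in \eqref{eq:five}.
Start the chain in the proof of Lemma~\ref{lem:restrict} with these symbols and
$0$, taking $r=1$.
Inequality \eqref{eq:deficit} still holds, $D\geq0$ by \eqref{eq:allq}, and
$D(4,2)>0$.
By induction $D(m,j)>0$ whenever $2\leq j\leq m-2$, so the pair is not extremal.

For an extremal pair, then, any four vertices of $G(\{\pid,\sigma\})$ induce no
edge, one edge, or a star with three edges.
The graph has no triangle and no two disjoint edges, so its edges form a star.
If there is one edge, $\sigma$ is an adjacent transposition.
If there are at least two, the center of the star must be joined to every other
vertex.
That symbol changes its order relative to all the others, which keep their mutual
order, so it moves from one end of the sequence to the other.
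\end{IEEEproof}
\vspace{1mm}

Levenshtein \cite{levenshtein} showed that coordinatewise majority voting attains
the reconstruction threshold for substitution errors.
In the present model the same is true of voting on pairs of symbols.

\begin{theorem}
\label{thm:majority}
Let $Y\subseteq B_{2^t}(\pi)$ and $|Y|>N(n,t)$.
If $a$ precedes $b$ in $\pi$, then $a$ precedes $b$ in more than half of the
elements of $Y$.
\end{theorem}
\begin{IEEEproof}
Take a chain $\{0,a,b\}=U_2\subset\cdots\subset U_n=V$ with $|U_m|=m+1$.
Among the arrangements $\rho$ of $U_m$ with $w(\pi,\rho)\leq q$, opened at $0$,
count those with $a$ before $b$ and those with $b$ before $a$.
Let $E(m,q)$ be the first count minus the second.
Insertion preserves the order of $a$ and $b$, so by Lemma~\ref{lem:insert} both
counts, and hence $E$, satisfy \eqref{eq:rec}.
Moreover, $E(2,1)=1$ and $E(2,q)=0$ for $q\neq1$.
These are also the values of $J_0(2,q)-J_1(2,q)$, and therefore $E=J_0-J_1$.
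The set $Y$ omits fewer than $E(n,2^t)$ elements of the ball, so the margin
remains positive in $Y$.
\end{IEEEproof}
\vspace{1mm}

Consequently, $\pi$ can be recovered in $O(|Y|\,n\log n)$ operations by sorting
the symbols and deciding each comparison by a vote.

\subsection{The List Reconstruction Problem}
\label{sec:list}

Fewer reads suffice if the decoder may return several candidates.
Define
\[
  N_L(n,t)\defeq\max\big\{I_{2^t}(\F):\F\subseteq\Pi(n),\ |\F|=L\big\},
\]
so that $N_L(n,t)+1$ is the least number of distinct reads that always leaves
fewer than $L$ candidates.
A family of $2^r$ sequences need not restrict to an $r$-cube on any set of symbols
when $r\geq2$, so Lemma~\ref{lem:restrict} alone is not enough.
We will show that, for large $n$, families without such a restriction cannot have
more common descendants than a cube.

In this subsection $q=2^t$ and $\lambda=1-1/q$.
Let $\chi(\F)$ be the probability that a uniformly random labeling of the symbols
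by $[q]$ is a proper coloring of $G(\F)$.

\begin{lemma}
\label{lem:color}
Let $\F$ be a nonempty family of orderings of a finite set, and let $r\geq0$ be an
integer.
If $\chi(\F)>\lambda^{r+1}$, then $|\F|\leq2^r$, with equality only if $\F$ is an
$r$-cube.
\end{lemma}
\begin{IEEEproof}
We use induction on the number of symbols, the case of one symbol being clear.
Let $a_1,\ldots,a_h$ be the symbols that come first in some member of $\F$.
They form a clique in $G=G(\F)$.
Let $\F_i$ consist of the members beginning with $a_i$, with $a_i$ erased.
A proper coloring of $G$ restricts to a proper coloring of $G(\F_i)$, and the rest
of the clique leaves at most $q-h+1\leq q\lambda^{h-1}$ colors for $a_i$.
Hence $\chi(\F)\leq\lambda^{h-1}\chi(\F_i)$, and so
$\chi(\F_i)>\lambda^{r+2-h}$.
This forces $r+1-h\geq0$, and by induction
\[
  |\F|=\sum_{i=1}^h|\F_i|\leq h\,2^{r+1-h}\leq2^r .
\]

If equality holds, then $h\leq2$ and each $\F_i$ is an $(r+1-h)$-cube.
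For $h=1$ we are done, so let $h=2$.
Each $G(\F_i)$ is a matching with $r-1$ edges that avoids $a_i$.
Adding the edge $a_1a_2$ gives a spanning forest $H_i\subseteq G$ with $r$ edges.
A forest with $k$ edges is properly colored with probability $\lambda^k$, so $G$
contains no forest with $r+1$ edges.
The components of $H_1$, $H_2$, and $G$ therefore have the same vertex sets.
If the component of $a_1a_2$ had a third vertex $b$, then $a_2b\in H_1$ and
$a_1b\in H_2$.
The graph $G$ would contain a triangle and $r-2$ further edges, all
vertex-disjoint, giving
$\chi(\F)\leq\lambda^{r-1}(1-2/q)\leq\lambda^{r+1}$, a contradiction.

Thus $G$ is a matching with $r$ edges.
Matched symbols are adjacent in every member of $\F$, since a symbol between them
would keep its order relative to both and so fix their mutual order.
It follows that $\F$ is contained in an $r$-cube, and it equals that cube because
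$|\F|=2^r$.
\end{IEEEproof}

\begin{theorem}
\label{thm:list}
Let $t\geq1$, $L\geq2$, $r=\lceil\log_2L\rceil$, and $n\geq2r+3$.
Then
\begin{equation}
\label{eq:asym}
  \left|\frac{N_L(n,t)}{q^n}-\lambda^r\right|
  \leq3qL\,\lambda^{\lfloor n/(2r+3)\rfloor}.
\end{equation}
If $L=2^r$ and $n\geq2q(2r+3)(t+r+2)$, then
\begin{equation}
\label{eq:exact}
  N_L(n,t)=J_r(n,q).
\end{equation}
\end{theorem}
\begin{IEEEproof}
Put $s=\lfloor n/(2r+3)\rfloor$ and $\varepsilon=3qL\lambda^s$.
Partition $V$ into sets $K,X_1,\ldots,X_{2r+1}$ with $|X_i|=s$ and $0\in K$.
Then $|K|\geq2s+1$.

Fix $\pi\in\Pi(n)$.
If a labeling $u$ uses every label both on the first $s$ and on the last $s$
symbols of $K\setminus\{0\}$ in $\pi$, then $\pi^u|_K$ has a descent at each of
its $q-1$ changes of label.
By the union bound,
\begin{equation}
\label{eq:rare}
  \big|\{u\in[q]^n:w(\pi,\pi^u|_K)<q\}\big|\leq2q\lambda^sq^n .
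\end{equation}
Consider an $r$-cube containing $\pi$.
For each of the $\lambda^rq^n$ proper colorings $u$ of its graph, $\pi^u$ lies in
all the balls centered in the cube.
By Lemmas~\ref{lem:ball} and \ref{lem:insert}, the colorings not counted in
\eqref{eq:rare} give distinct sequences.
Since $L\leq2^r$, we obtain
\begin{equation}
\label{eq:lower}
  N_L(n,t)\geq J_r(n,q)\geq(\lambda^r-\varepsilon)q^n .
\end{equation}

For the upper bounds, fix $\F\subseteq\Pi(n)$ with $|\F|=L$.
Call an arrangement $\rho$ of a set $U\supseteq K$ \emph{tight} if
$w(\pi,\rho)=q$ for every $\pi\in\F$.
By Lemma~\ref{lem:ball}, $U$ has at most $q^{|U|-1}$ tight arrangements.
For tight $\rho$ and $z\notin U$, let $\Lambda(\rho,z)$ be the set of slots of
$\rho$ that cover $z$ in every member of $\F$.
By Lemma~\ref{lem:insert}, $|\Lambda(\rho,z)|\leq q$.

Let $Y$ be the set of elements of $\bigcap_{\pi\in\F}B_q(\pi)$ whose restriction
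to $K$ is tight.
Applying \eqref{eq:rare} to each member of $\F$ gives
\begin{equation}
\label{eq:Y}
  I_q(\F)\leq|Y|+2qL\lambda^sq^n .
\end{equation}
Insertion never decreases $w$, so the restriction of an element of $Y$ to any set
containing $K$ is tight.
We distinguish two cases.

\emph{Case 1: for each $i$ there are distinct $\alpha_i,\beta_i\in\F$ that agree
on $V\setminus X_i$.}
For each $i$, choose two symbols that appear in opposite orders in the sequences
$\alpha_i$ and $\beta_i$.
At least one of them lies in $X_i$.
Both lie in $K\cup X_1\cup\cdots\cup X_i$, or both lie in
$K\cup X_i\cup\cdots\cup X_{2r+1}$.
After reversing the numbering of the sets $X_i$ if necessary, the first
alternative holds for at least $r+1$ indices $i$.

Build the elements of $Y$ from the tight arrangements of $K$ by inserting the
other symbols in a fixed order: those of $X_1$ first, then those of $X_2$, and so
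on.
Each new symbol $z$ must go into a slot in $\Lambda(\rho,z)$, where $\rho$ is the
current arrangement.
For each of the $r+1$ indices $i$, there is a step that adds some $z\in X_i$ to a
set $U$ such that $\alpha_i,\beta_i$ agree on $U$ but not on $U\cup\{z\}$.
The two positions of $z$ divide their common arrangement of $U$ into two nonempty
arcs.
Any arrangement $\rho$ of $U$ has a slot leading from the first arc to the second,
and this slot covers $z$ in exactly one of $\alpha_i,\beta_i$.
Hence $|\Lambda(\rho,z)|\leq q-1$ at this step.
It follows that $|Y|\leq\lambda^{r+1}q^n$, and by \eqref{eq:Y},
\begin{equation}
\label{eq:small}
  I_q(\F)\leq(\lambda^{r+1}+\varepsilon)q^n .
\end{equation}

\emph{Case 2: for some $X=X_i$, the members of $\F$ have distinct restrictions to
$U=V\setminus X$.}
For $x\in X$, restrict the members of $\F$ to $U\cup\{x\}$ and open them at $x$.
This gives a family $\F^x$ of $L$ distinct orderings of $U$.
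Say that $x$ is \emph{free} for a tight arrangement $\rho$ of $U$ if
$|\Lambda(\rho,x)|=q$, and let $\nu(\rho)$ be the number of symbols of $X$ that
are not free for $\rho$.

Consider an element of $Y$ with restriction $\rho$ to $U$.
Each $x\in X$ lies in a slot from $\Lambda(\rho,x)$.
The symbols lying in the same slot must follow the clockwise order of the
corresponding arc in any fixed $\pi\in\F$, or else the tour would gain a turn.
The choice of slots therefore determines the element, and
\begin{equation}
\label{eq:convex}
  |Y|\leq q^s\sum_\rho\lambda^{\nu(\rho)}
  \leq q^s\sum_\rho\Big(\frac{s-\nu(\rho)}{s}+\lambda^s\Big).
\end{equation}
The sums are over the tight arrangements of $U$, and the second inequality uses
the convexity of $\nu\mapsto\lambda^\nu$ on $[0,s]$.

A slot $(y,y')$ covers $x$ in $\pi$ exactly when $y'$ precedes $y$ in $\pi$ opened
at $x$.
If $x$ is free for $\rho$, the same $q$ slots cover $x$ in all members of $\F$.
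They divide $\rho$ into $q$ segments, each of which is a subsequence of every
member of $\F^x$.
Label the segments $1,\ldots,q$ in circular order, starting with any one of them.
This gives $q$ proper colorings of $G(\F^x)$, each of which determines $\rho$.
Hence $x$ is free for at most $q^{|U|-1}\chi(\F^x)$ tight arrangements.
The sum of $s-\nu(\rho)$ counts the pairs $(\rho,x)$ with $x$ free for $\rho$, and
$|U|-1+s=n$.
Thus \eqref{eq:Y} and \eqref{eq:convex} yield
\begin{equation}
\label{eq:chi}
  I_q(\F)\leq\Big(\max_{x\in X}\chi(\F^x)+\varepsilon\Big)q^n .
\end{equation}

Since $L>2^{r-1}$, Lemma~\ref{lem:color} gives $\chi(\F^x)\leq\lambda^r$ in
Case~2.
Now \eqref{eq:asym} follows from \eqref{eq:lower}, \eqref{eq:small}, and
\eqref{eq:chi}.

Finally, let $L=2^r$ and $n\geq2q(2r+3)(t+r+2)$.
Then $s\geq2q(t+r+2)\geq r+q(2t+r+3)$.
As $\lambda^q\leq1/2$,
\[
  2\varepsilon\leq6q\,2^r\lambda^r\,2^{-(2t+r+3)}
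  <\lambda^r/q=\lambda^r-\lambda^{r+1}.
\]
By \eqref{eq:lower}, any family satisfying \eqref{eq:small} has
$I_q(\F)<J_r(n,q)$.
If \eqref{eq:small} fails, then we are in Case~2, and \eqref{eq:chi} shows that
$\chi(\F^x)>\lambda^{r+1}$ for some $x$.
By Lemma~\ref{lem:color}, this $\F^x$ is an $r$-cube, and Lemma~\ref{lem:restrict}
gives $I_q(\F)\leq J_r(n,q)$.
Together with \eqref{eq:lower}, this proves \eqref{eq:exact}.
\end{IEEEproof}
\vspace{1mm}

For fixed $t$ and $L$, then, doubling $L$ multiplies the required number of reads
by $1-2^{-t}+o(1)$ as $n\to\infty$.
For one operation, \eqref{eq:exact} reads $N_{2^r}(n,1)=2^{n-r}$.
We have not tried to optimize the lower bound on $n$.
The assumption $L=2^r$, however, cannot simply be dropped from \eqref{eq:exact},
and we leave the exact value for other $L$ open.

\begin{example}
Let $t=1$ and $n\geq4$.
Take the $2$-cube generated from $\pid$ by the pairs $\{1,2\}$ and $\{3,4\}$, and
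remove the member in which both pairs are swapped.
The three remaining balls contain the $2^{n-2}$ common descendants of the cube,
and also $\pid$, which is not one of them.
Hence $N_3(n,1)>J_2(n,2)$.
\myqed
\end{example}

\section{Mirror-TDRL Permutations}

A mirror TDRL (MTDRL) operation splits a sequence into two complementary
subsequences and writes the first, followed by the reversal of the second.
In this section symbols are compared by their positions in the center $\pi$,
earlier meaning smaller.
A \emph{peak} of a sequence is an entry larger than all of its neighbors; entries
at the ends are allowed to be peaks.
Let $P(m,p)$ be the number of orderings of $m$ symbols with exactly $p$ peaks.

\subsection{Counting MTDRL Descendants}

The following lemma restates the description of the balls due to Baril and Vernay
\cite{baril+vernay}.

\begin{lemma}
\label{lem:mball}
For $t\geq1$, the set $M_t(\pi)$ of sequences obtainable from $\pi$ by $t$ MTDRL
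operations consists of those with at most $2^{t-1}$ peaks.
\end{lemma}
\begin{IEEEproof}
By induction, $t$ operations distribute the symbols arbitrarily among $2^t$
possibly empty segments that are alternately increasing and decreasing, beginning
with an increasing one.
Indeed, a further operation splits each segment arbitrarily in two, and lists the
second parts backwards after all the first parts.
Thus $M_t(\pi)$ consists of the concatenations of at most $2^{t-1}$ sequences with
one peak each.
A peak of such a concatenation is a peak of one of its pieces.
Conversely, a sequence with $k$ peaks falls into $k$ such pieces when it is divided
after each interior local minimum.
\end{IEEEproof}

\begin{lemma}
\label{lem:minsert}
Let $\rho$ be a sequence of $m-1\geq1$ symbols with $k$ peaks, and let $z$ be any
other symbol.
Exactly $2k$ of the $m$ ways to insert $z$ leave the number of peaks unchanged,
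and the others increase it by one.
\end{lemma}
\begin{IEEEproof}
Close $\rho$ into a circle with the symbol $0$, regarded as the smallest.
The $m$ slots are partitioned among $2k$ maximal monotone runs.
Let $y_0<\cdots<y_\ell$ be the entries of one run, and insert $z$ between $y_i$ and
$y_{i+1}$.
If $y_i<z<y_{i+1}$, the peaks are unchanged.
If $z>y_{i+1}$, then $z$ becomes a peak, and it displaces an old peak exactly when
$i+1=\ell$.
If $z<y_i$, then $y_i$ becomes a new peak unless $i=0$.
Whatever the value of $z$, exactly one slot of the run preserves the number of
peaks, and each of the others adds one.
\end{IEEEproof}
\vspace{1mm}

In particular, the numbers $P(m,p)$ are given by the classical recurrence
\begin{multline}
\label{eq:P}
  P(m,p)=2p\,P(m-1,p)\\
  +(m-2p+2)\,P(m-1,p-1),
\end{multline}
with $P(m,0)=0$, $P(1,1)=1$, and $P(1,p)=0$ for $p>1$.

\subsection{The Reconstruction Problem}

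Call two sequences \emph{equivalent} if they are equal or differ only in the order
of their last two symbols.
Equivalent sequences have the same descendants after one MTDRL operation
\cite{kbc}, and hence after any $t\geq1$ operations.
At best, therefore, a decoder can identify the equivalence class.
Let $N^*_{\textsc m}(n,t)$ be the maximum of $|M_t(\pi)\cap M_t(\sigma)|$ over
inequivalent $\pi,\sigma\in\Pi(n)$.

\begin{theorem}
\label{thm:mirror}
For all $n\geq3$ and $t\geq1$, with $p=2^{t-1}$,
\begin{equation}
\label{eq:mirror}
  N^*_{\textsc m}(n,t)=\sum_{k=1}^{p}P(n,k)-2P(n-2,p).
\end{equation}
Moreover, let $Y\subseteq M_t(\pi)$ have more than this number of elements.
Then, among any three symbols, the one that comes first in $\pi$ lies between the
other two in strictly fewer elements of $Y$ than either of the others does.
\end{theorem}
\begin{IEEEproof}
Let $a,b,c$ be three symbols, of which $a$ comes first in $\pi$.
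Take a chain $\{a,b,c\}=T_3\subset\cdots\subset T_n=[n]$ with $|T_m|=m$.
Among the orderings of $T_m$ with at most $k$ peaks, count those with $b$ between
$a$ and $c$, and those with $a$ between $b$ and $c$.
Let $E(m,k)$ be the first count minus the second.
Lemma~\ref{lem:minsert}, applied to each count, gives
\[
  E(m,k)=2kE(m-1,k)+(m-2k)E(m-1,k-1).
\]
The sequences $abc$ and $cba$ have one peak, while $bac$ and $cab$ have two.
Hence $E(3,1)=2$ and $E(3,k)=0$ for $k\neq1$.
Comparison with \eqref{eq:P} shows that $E(m,k)=2P(m-2,k)$.

By Lemma~\ref{lem:mball}, a set $Y$ larger than the right-hand side of
\eqref{eq:mirror} omits fewer than $E(n,p)$ elements of $M_t(\pi)$.
The margin thus remains positive in $Y$, which proves the assertion about triples.
Such a set $Y$ determines the first symbol of every triple.
This determines $\pi_1,\ldots,\pi_{n-2}$ in turn, since $\pi_i$ is the only one of
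$\pi_i,\ldots,\pi_n$ that comes first in every triple of these symbols containing
it.
The upper bound in \eqref{eq:mirror} follows.

For the lower bound, put $a=n-2$ and $b=n-1$, and let $\sigma$ be $\pid$ with $a$
and $b$ swapped.
The numbers of peaks of $\rho$ relative to $\pid$ and $\sigma$ agree if $a,b$ are
not adjacent in $\rho$.
They also agree if $a,b$ are adjacent and neither is next to $n$, because exactly
one of $a,b$ is then a peak in either order.
In the remaining cases, passing from $\pid$ to $\sigma$ adds a peak if $\rho$
contains the segment $(a,b,n)$ or $(n,b,a)$, and removes one if it contains
$(b,a,n)$ or $(n,a,b)$.
So $M_t(\pid)\setminus M_t(\sigma)$ consists of the sequences with exactly $p$
peaks relative to $\pid$ that contain $(a,b,n)$ or $(n,b,a)$ as a segment.
Erasing $a$ and $b$ maps these two-to-one onto the orderings of the other $n-2$
symbols with $p$ peaks.
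Therefore $|M_t(\pid)\setminus M_t(\sigma)|=2P(n-2,p)$.
\end{IEEEproof}
\vspace{1mm}

For a single operation, \eqref{eq:mirror} gives $N^*_{\textsc m}(n,1)=2^{n-2}$.
Any $2^{n-2}+1$ of the $2^{n-1}$ descendants of a sequence thus determine it up to
the order of its last two symbols.

\begin{thebibliography}{99}

\bibitem{abdollahi}
A.~Abdollahi, J.~Bagherian, H.~Eskandari, F.~Jafari, M.~Khatami, F.~Parvaresh, and R.~Sobhani,
``The sequence reconstruction of permutations under Hamming metric with small errors,''
arXiv:2601.02844, 2026.

\bibitem{baril+vernay}
J.-L.~Baril and R.~Vernay,
``Whole mirror duplication-random loss model and pattern avoiding permutations,''
\emph{Inform. Process. Lett.}, vol.~110, 2010.

\bibitem{bayer+diaconis}
D.~Bayer and P.~Diaconis,
``Trailing the dovetail shuffle to its lair,''
\emph{Ann. Appl. Probab.}, vol.~2, pp.~294--313, 1992.

\bibitem{bouvel+pergola}
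M.~Bouvel and E.~Pergola,
``Posets and permutations in the duplication-loss model: Minimal permutations with $d$ descents,''
arXiv:0806.1494, 2008.

\bibitem{bouvel+rossin}
M.~Bouvel and D.~Rossin,
``A variant of the tandem duplication-random loss model of genome rearrangement,''
arXiv:0801.2524, 2008.

\bibitem{cellini}
P.~Cellini,
``Cyclic Eulerian elements,''
\emph{European J. Combin.}, vol.~19, 1998.

\bibitem{chaudhuri}
K.~Chaudhuri, K.~Chen, R.~Mihaescu, and S.~Rao,
``On the tandem duplication-random loss model of genome rearrangement,''
in \emph{Proc. ACM-SIAM Symp. Discrete Algorithms (SODA)}, 2006.

\bibitem{conger}
M.~Conger,
``A refinement of the Eulerian numbers, and the joint distribution of $\pi(1)$ and Des$(\pi)$ in $S_n$,''
arXiv:math/0508112, 2005.

\bibitem{junnila}
V.~Junnila, T.~Laihonen, and T.~Lehtil\"a,
``The Levenshtein's sequence reconstruction problem and the length of the list,''
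arXiv:2211.08812, 2022.

\bibitem{kls}
E.~Konstantinova, V.~Levenshtein, and J.~Siemons,
``Reconstruction of permutations distorted by single transposition errors,''
arXiv:math/0702191, 2007.

\bibitem{kbc}
M.~Kova\v{c}evi\'{c}, S.~Brdar, and V.~Crnojevi\'{c},
``Some enumeration problems in the duplication-loss model of genome rearrangement,''
arXiv:1902.00230, 2019.

\bibitem{levenshtein}
V.~I.~Levenshtein,
``Efficient reconstruction of sequences,''
\emph{IEEE Trans. Inf. Theory}, vol.~47, no.~1, pp.~2--22, 2001.

\bibitem{petersen}
T.~K.~Petersen,
\emph{Eulerian Numbers}. Birkh\"auser, 2015.

\bibitem{wang}
X.~Wang and E.~V.~Konstantinova,
``The sequence reconstruction problem for permutations with the Hamming distance,''
arXiv:2210.11864, 2022.

\bibitem{yaakobi+bruck}
E.~Yaakobi and J.~Bruck,
``On the uncertainty of information retrieval in associative memories,''
\emph{IEEE Trans. Inf. Theory}, vol.~65, no.~4, 2019.

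\bibitem{yehezkeally}
Y.~Yehezkeally and M.~Schwartz,
``Reconstruction codes for DNA sequences with uniform tandem-duplication errors,''
\emph{IEEE Trans. Inf. Theory}, vol.~66, no.~5, 2020.

\end{thebibliography}

\end{document}
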